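# The Canonical Graphon Fourier Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier coefficients computed on two networks can be compared only after their nodes have been matched and their eigenvectors oriented. Existing convergence theorems take this alignment as given. We show that each network can produce it on its own. Using a shared random seed, every graph or graphon signal can be labelled so that two inputs at cut distance $\delta$ receive labelled versions at expected distance $O(\delta^{1/27})$. The constant is absolute, and for graphs of equal size the labelling can be an ordering of the nodes. We deduce a canonical Fourier basis that is Hölder continuous in the cut distance, with no assumption on eigenvalue gaps or bandwidth, and a bi-Hölder embedding of graphon space into Hilbert space. Neither the seed nor a loss in the exponent can be avoided.

## 1. Introduction

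A spectral design, such as a compressed signal or the weights applied to a positional encoding, is a list of numbers indexed by Fourier modes. Reusing it on a second network makes sense only if each index refers to the same pattern on both. Ruiz, Chamon and Ribeiro [1] proposed graphons as the common reference. They defined the graphon Fourier transform (WFT) and proved that the graph Fourier transform (GFT) approaches it along convergent graph sequences, provided that the limit has simple eigenvalues and the signal is bandlimited. Their theorem asserts that suitable node permutations exist. These permutations, and implicitly the signs of the eigenvectors, are chosen with the limit in hand. Two cities that each diagonalize their own sensor network have no such help.

This difficulty has persisted. Eigenspace projections converge without a simplicity hypothesis [2, 3, 4], but only after the graphs are aligned, and they single out no basis. A common basis is available for block models with known blocks [5]. In graph learning, one either discards the choice of basis [6] or fixes it by a canonicalization rule [7, 8]. Such rules aim at equal outputs for isomorphic inputs, rather than similar outputs for similar inputs, and continuous canonicalization is impossible for several group actions [9].

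For graphons, the closest result is that of Orbanz and Szegedy [10], who select a labelled representative measurably. Randomization can turn measurable selections into almost surely continuous ones [11], but that argument gives no rate. Quantitative approaches run into the size of the space. Approximating a graphon to accuracy $\epsilon$ can take $2^{\Omega(\epsilon^{-2})}$ blocks [12], and the inverse counting lemma loses more than an exponential [13, Lemma 10.32].

We show that the alignment problem nevertheless has a solution with polynomial accuracy (Theorem 1). It yields a GFT that is computed separately on each graph and converges along every convergent sequence (Theorem 2). It also gives Hilbert space coordinates that determine the cut distance up to fixed powers (Theorem 3). To our knowledge, no bound of power type was known for any of these three tasks. The underlying observation is that, although there are very many graphons, each one has few relevant Fourier frames. Polynomially many samples identify a frame among those of a given graphon, and a fingerprint that short survives a small perturbation.

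Several tools are borrowed. Correlated sampling goes back to [15, 16], and its level-by-level form with exponential clocks is in the spirit of [17]. Stable assignment is studied in [18], dithered random projections in [19], and random spectral thresholds in [20]. Our lower bound adapts the quotient arguments of [21]. The new step is to apply correlated sampling twice, first to nodes and then to Fourier frames, and to link the two by a learning argument.

## 2. Graphs, Graphons and Labellings

A graphon is a symmetric Borel function $W:[0,1]^2\to[0,1]$. A graphon signal is a pair $S=(W,X)$ with $X:[0,1]\to[-1,1]$ Borel. We identify a signal on an $n$-node graph, with edge weights in $[0,1]$, with its step graphon signal on $n$ equal intervals $I_1,\dots,I_n$. Lebesgue measure is written $|\cdot|$, and $C$ denotes absolute constants.

The labelled distance between graphon signals is
$$d(S,S')=\|W-W'\|_\square+\|X-X'\|_1,\qquad \|K\|_\square=\sup_{A,B}\Big|\int_{A\times B}K\Big|.$$
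A *labelling* is a measure-preserving map $\phi:[0,1]\to[0,1]$. It produces $S^\phi=(W^\phi,X^\phi)$, where $W^\phi(u,v)=W(\phi(u),\phi(v))$ and $X^\phi=X\circ\phi$. On a graph, it gives node $i$ the cell $\phi^{-1}(I_i)$, of measure $1/n$. The unlabelled distance is
$$\delta(S,S')=\inf_{\phi,\phi'}d(S^\phi,S'^{\phi'}).$$
For zero signals this is the cut distance $\delta_\square$, which metrizes convergence of homomorphism densities [14]. Convergence of graph signals as in [1], with the same permutations used for graph and signal, implies convergence in $\delta$.

The shift operator $T=T_W$ is the integral operator with kernel $W$ on $L^2[0,1]$. Its eigenvalues satisfy $\sum_j\sigma_j^2\le1$, so at most $c^{-2}$ of them have modulus at least $c$. The cut norm of a kernel is at most its operator norm. A labelling preserves both norms and the nonzero eigenvalues, and it pulls back the corresponding eigenfunctions.

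A *white noise* $\zeta$ is a formal expansion in an orthonormal basis of $L^2[0,1]$ with independent standard Gaussian coefficients. For a Hilbert–Schmidt operator $A$, the element $A\zeta\in L^2$ is well defined and $\mathbb E\|A\zeta\|_2^2=\|A\|_{\rm HS}^2$.

## 3. Seeded Labellings and their Fourier Transforms

### 3.1. Seeded labelling rules

**Definition 1 (Seeded labelling rule).** A seeded labelling rule consists of a probability space $\Omega$ and, for each $S$, a measurable map $\phi_S:\Omega\times[0,1]\to[0,1]$ that is a labelling for almost every seed $\omega\in\Omega$. We write $\bar S=(\bar W,\bar X)$ for the resulting random labelled version of $S$.

Different inputs share the seed and nothing else. Every rule satisfies $d(\bar S,\bar S')\ge\delta(S,S')$. Our aim is an inequality in the other direction.

### 3.2. Canonical graphon Fourier transform

Exact eigenbases cannot be stable, whatever the labelling. Take two blocks of equal size. Let $W_t$ equal $1$ on one block, $1-t$ on the other, and $0$ between them. Let $W_t'$ equal $1$ on both blocks and $t$ between them. Then $\delta_\square(W_t,W_t')\le t$. However, the unit eigenfunctions with nonzero eigenvalue vanish on half the interval for $W_t$, and have modulus one everywhere for $W_t'$.

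We therefore fix a frequency resolution $\eta\in(0,1]$, as small as desired. Enlarge the seed by an independent uniform $\tau\in[0,1]$, and define the bands
$$B_b^\pm=\{\sigma:\ \pm\sigma>0,\ \ b\le \eta^{-1}\log(1/|\sigma|)+\tau<b+1\},\qquad b=0,1,2,\dots$$
Add also independent white noises $\zeta_{B,i}$, one for each band index and each $i\ge1$.

**Definition 2 (Canonical WFT).** Let $P_B$ be the spectral projection of $T_{\bar W}$ onto the band $B$, and let $k_B$ be its rank. Let $Z_B$ have columns $P_B\zeta_{B,i}$, $i\le k_B$. The canonical modes $\psi_{B,i}$ are the columns of
$$U_B=Z_B(Z_B^*Z_B)^{-1/2},$$
with $\psi_{B,i}=0$ for $i>k_B$. The canonical WFT is $\hat X_{B,i}=\langle\bar X,\psi_{B,i}\rangle$.

The nonzero modes form an orthonormal basis of $(\ker T_{\bar W})^\perp$. Each combines only eigenvalues within a factor $e^\eta$ of one another, and it is an exact eigenfunction when its band holds a single eigenvalue. On a graph, a mode equals $\sqrt n\,[\mathbf v]_j$ on the cell of node $j$, for a unit vector $\mathbf v$. Its coefficient is $\mathbf v^{\mathsf T}\mathbf x/\sqrt n$, which is the normalization of [1]. We call this the canonical GFT.

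For $c\in(0,1]$, let $\mathcal B_c$ be the set of bands meeting $\{|\sigma|\ge c\}$. For two inputs processed with the same seed, put
$$\mathcal E_c^2=\sum_{B\in\mathcal B_c}\sum_i\|\psi_{B,i}-\psi'_{B,i}\|_2^2,\qquad \mathcal F_c^2=\sum_{B\in\mathcal B_c}\sum_i|\hat X_{B,i}-\hat X'_{B,i}|^2 .$$

## 4. The Canonical GFT Converges to the Canonical WFT

**Theorem 1 (Stable canonical labelling).**

*(a) There is a seeded labelling rule such that, for all graphon signals $S,S'$,*
$$\mathbb E\,d(\bar S,\bar S')\le C\,\delta(S,S')^{1/27}.\tag{1}$$

*(b) For every $n$ there is a seeded rule on $n$-node graph signals that only permutes the nodes and satisfies (1), with $C$ independent of $n$.*

**Theorem 2 (Canonical GFT convergence).** *With either rule, for all admissible $S,S'$ and all $c,\eta\in(0,1]$,*
$$\mathbb E\min\{1,\mathcal E_c+\mathcal F_c\}\le C\,\eta^{-1/2}c^{-7/2}\,\delta(S,S')^{1/108}.$$
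*In particular, with rule (a), if $(G_n,\mathbf x_n)\to(W,X)$ in $\delta$, then every canonical mode and every canonical GFT coefficient converges in probability to its graphon counterpart.*

These results can be read in three ways.

First, the rules are canonical forms, since inputs at distance zero receive the same output almost surely. If $W$ has simple nonzero eigenvalues and $\eta$ is small enough, the modes in $\mathcal B_c$ are exact eigenfunctions. At those frequencies we recover the conclusion of [1], with the alignment and signs specified and with a rate.

Second, running the rule with $X=0$ makes the basis depend on the graph alone. Any coefficient vector supported in $\mathcal B_c$ can then be synthesized on two similar graphs. The two signals will match under an alignment that also matches the graphs.

Third, part (b) aligns two graphs without looking at them together. For comparison, [14, Theorem 2.3] obtains a permutation with error $32\,\delta_\square^{1/67}$, chosen with knowledge of both graphs.

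The proofs rest on four lemmas, which are proved in the appendices. The first converts cut-norm estimates into spectral ones.

**Lemma 1.** *Let $T_W,T_{W'}$ have complete orthonormal eigensystems $(\sigma_i,\varphi_i)$ and $(\sigma'_j,\varphi'_j)$, and let $o_{ij}=\langle\varphi_i,\varphi_j'\rangle$. Then*
$$\sum_{i,j}(\sigma_i^2+\sigma_j'^2)(\sigma_i-\sigma_j')^2o_{ij}^2\le4\|W-W'\|_\square ,\tag{2}$$
*and, for every bounded function $a$,*
$$\|a(T_W)-a(T_{W'})\|_{\rm HS}^2=\sum_{i,j}\big(a(\sigma_i)-a(\sigma_j')\big)^2o_{ij}^2.\tag{3}$$

For the second, fix countable alphabets $\Sigma_1,\Sigma_2,\dots$. A *code* on a standard probability space $\mathcal X$ is a sequence of measurable maps $q_j:\mathcal X\to\Sigma_j$. Write $q_{\le\ell}=(q_1,\dots,q_\ell)$ and call its law $p_\ell$ the *histogram*. For functions on $[0,1]$, put $D(\kappa,\kappa')=|\{\kappa\ne\kappa'\}|$. Let $\Lambda(x)=x\log(e/x)$ on $[0,1]$ and $\Lambda(x)=1$ for $x\geq1$. This function is concave and nondecreasing, and $\Lambda(x)\ge x$ on $[0,1]$.

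**Lemma 2.**

*(a) To each coded space one can assign a measure-preserving map $Y:[0,1]\to\mathcal X$ such that $\kappa_\ell=q_{\le\ell}\circ Y$ is determined by $p_\ell$ and, for any two coded spaces,*
$$D(\kappa_\ell,\kappa'_\ell)\le4\ell\,{\rm TV}(p_\ell,p'_\ell).$$

*(b) For codes on $[0,1]$ that are constant on $I_1,\dots,I_n$, one can instead take $Y$ to permute these intervals, using a common auxiliary seed $\omega_0$. Then $\kappa_\ell$ is determined by $p_\ell$ and $\omega_0$, and*
$$\mathbb E\,D(\kappa_\ell,\kappa'_\ell)\le4\ell\,\Lambda\big({\rm TV}(p_\ell,p'_\ell)\big).$$

*If the code depends measurably on a random parameter, $Y$ can be chosen jointly measurable, with these properties for almost every parameter value.*

**Proof of Theorem 1.** We treat both parts together. Points of $[0,1]$ are sampled with Lemma 2(a) for part (a) and with Lemma 2(b) for part (b). In part (a), $\omega_0$ is trivial.

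*Step 1: frames.* Fix orthonormal eigenfunctions $\varphi_j$ of $T_W$ for its nonzero eigenvalues. At level $\ell\ge1$, put
$$c=2^{-\ell},\qquad m=c^{-4},\qquad f(\sigma)=\min\{1,(|\sigma|/c-1)_+\}.$$
Draw independent standard Gaussians $\zeta_{ij}$ and form the bandlimited signals
$$g_i=\sum_j\sigma_jf(\sigma_j)\zeta_{ij}\varphi_j,\qquad h_i=c\sum_jf(\sigma_j)\zeta_{ij}\varphi_j,\qquad i\le m .$$
With independent uniform variables $\theta_0,\theta_i,\theta_i'\in[0,1]$, define
$$q_\ell(x)=\Big(\lfloor X(x)/c+\theta_0\rfloor,\ \big(\lfloor g_i(x)+\theta_i\rfloor,\lfloor h_i(x)+\theta_i'\rfloor\big)_{i\le m}\Big)\in\mathbb Z^{2m+1}.$$
A *frame* $F$ is the list of all these random variables, drawn independently across levels. It defines a code on $[0,1]$ with histograms $p_\ell^F$. Lemma 2 then gives a labelling $Y^F$ and functions $\kappa_\ell^F=q_{\le\ell}\circ Y^F$.

**Lemma 3.** *Let $c=2^{-\ell}$.*

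*(i) There are functions $R_\ell,r_\ell$, independent of $S$ and $F$, with $|X-r_\ell(q_\ell)|\le c$ and*
$$\mathbb E\,\|W-R_\ell(q_\ell(\cdot),q_\ell(\cdot))\|_\square\le8c.$$

*(ii) If $\delta(S,S')<c^{26}$, frames $F$ of $S$ and $F'$ of $S'$ can be coupled so that $\mathbb E\,{\rm TV}(p^F_\ell,p^{F'}_\ell)\le Cc^8$.*

*(iii) There is a rounding $F\mapsto\tilde F$ into a finite set $\mathcal N$ of frames of $S$ such that $\log|\mathcal N|\le C\ell c^{-6}$ and $\mathbb E\,{\rm TV}(p_\ell^F,p_\ell^{\tilde F})\le Cc^3$.*

The coupling in (ii) uses an alignment of the two inputs, so the rule has no access to it. It will appear only in the analysis.

*Step 2: the rule.* The seed consists of $\omega_0$ and independent uniform labels $u_0,u_1,u_2,\dots$. Write $\mathbf u=(u_t)_{t\ge1}$. Given $(\omega_0,\mathbf u)$, define the fingerprints of a frame by
$$Q_\ell(F)=\big(\kappa^F_\ell(u_t)\big)_{1\le t\le M_\ell},\qquad M_\ell=2^{7\ell}.$$
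They form a code on the probability space of frames, with alphabets that do not depend on $S$. Note that $Q_\ell$ determines $Q_{\le\ell}$.

Apply Lemma 2(a) to this code, and evaluate the resulting map at $u_0$. This gives a frame $F_S$. The rule is $\phi_S=Y^{F_S}$.

For almost every $(\omega_0,\mathbf u)$ the map is measure-preserving. Hence
$$F_S\text{ has the law of an ordinary random frame and is independent of }(\omega_0,\mathbf u).\tag{4}$$

*Step 3: similar inputs select the same fingerprint.* Fix $\ell\geq1$, let $c=2^{-\ell}$ and $M=c^{-7}$, and assume $\delta(S,S')<c^{26}$. Let $(F,F')$ be the coupling of Lemma 3(ii), independent of the seed. Lemma 2 and Jensen's inequality give
$$\bar D:=\mathbb E\,D(\kappa^F_\ell,\kappa^{F'}_\ell)\le4\ell\,\Lambda(Cc^8)\le C\ell^2c^8 .$$
The fingerprints of $F$ and $F'$ thus differ with probability at most $M\bar D$. This bounds the mean total variation distance between the two conditional laws of $Q_{\le \ell}$ given $(\omega_0,\mathbf u)$. By Lemma 2(a),
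$$\mathbb P\big(Q_\ell(F_S)\ne Q_\ell(F_{S'})\big)\le4\ell M\bar D\le C\ell^3c.\tag{5}$$

*Step 4: the fingerprint determines most labels.* Write $\kappa=\kappa_\ell^{F_S}$ and $\kappa'=\kappa_\ell^{F_{S'}}$. Consider the finite class
$$\mathcal C=\{\kappa_\ell^{\tilde F}:\tilde F\in\mathcal N\},$$
which depends only on $S$ and $\omega_0$. By (4), Lemma 2 and Lemma 3(iii),
$$\mathbb E\min_{h\in\mathcal C}D(\kappa,h)\le 4\ell\,\Lambda(Cc^3)\le Cc.$$
By (4), the corresponding expectation for $\kappa'$ is unchanged if $F_{S'}$ is replaced by the coupled frame $F'$. It is therefore at most $Cc+\bar D$.

Let $\hat D$ be the fraction of $u_1,\dots,u_M$ on which two functions differ. Let $\hat\kappa$ and $\hat\kappa'$ minimize $\hat D(\kappa,\cdot)$ and $\hat D(\kappa',\cdot)$ over $\mathcal C$, with the same rule for ties. If the fingerprints agree, then $\hat\kappa=\hat\kappa'$.

Condition on $(F_S,\omega_0)$. By (4), the $u_t$ remain independent and uniform. For each $h\in\mathcal C$,
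$$\mathbb E\,e^{-M\hat D(\kappa,h)}=\big(1-(1-e^{-1})D(\kappa,h)\big)^M\le e^{-MD(\kappa,h)/2}.$$
Summing over $h$ and applying Jensen's inequality gives
$$\mathbb E\max_{h\in\mathcal C}\big[\tfrac12D(\kappa,h)-\hat D(\kappa,h)\big]\le \frac{\log|\mathcal C|}{M}.$$
Since $\mathbb E\,\hat D(\kappa,\hat\kappa)\le\min_hD(\kappa,h)$, we obtain
$$\mathbb E\,D(\kappa,\hat\kappa)\le2\min_{h\in\mathcal C}D(\kappa,h)+\frac{2\log|\mathcal C|}{M}.$$
The same argument applies to $\kappa'$, conditioning on $(F_{S'},\omega_0)$ instead. Now $\log|\mathcal C|/M\le C\ell c$, so (5) and the triangle inequality give
$$\mathbb E\,D(\kappa,\kappa')\le C\ell^3c.\tag{6}$$

*Step 5: conclusion.* Let $\Gamma=\{\kappa=\kappa'\}$. The reconstructions of $\bar W$ and $\bar W'$ from Lemma 3(i) coincide on $\Gamma^2$, and those of the signals coincide on $\Gamma$. Labels outside $\Gamma$ contribute at most $4D(\kappa,\kappa')$ to $d(\bar S,\bar S')$. By (4) and (6),
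$$\mathbb E\,d(\bar S,\bar S')\le18c+4\,\mathbb E\,D(\kappa,\kappa')\le C\ell^32^{-\ell}\le C2^{-26\ell/27}.$$
If $0<\delta(S,S')<2^{-26}$, take the largest admissible $\ell$ to obtain (1). If $\delta(S,S')=0$, let $\ell\to\infty$. In the remaining case, (1) follows from $d\le3$. ∎

Once the inputs share a label space, the bases are controlled by perturbation theory.

**Lemma 4.** *Apply Definition 2 to two fixed labelled graphons at cut-norm distance $\epsilon$, with the same $\tau$ and white noises. Then*
$$\mathbb E\min\{1,\mathcal E_c\}\le C\eta^{-1/2}c^{-7/2}\epsilon^{1/4}.$$

**Proof of Theorem 2.** By Bessel's inequality and the bound $|X|,|X'|\le1$,
$$\mathcal F_c\le\mathcal E_c+\|\bar X-\bar X'\|_2\le\mathcal E_c+\sqrt{2\,d(\bar S,\bar S')}.$$
Apply Lemma 4 conditionally on the labellings, and then use (1) and Jensen's inequality. Any fixed band index belongs to $\mathcal B_c$ for some deterministic $c>0$, which gives the last assertion. ∎

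## 5. Consequences and Limitations

### 5.1. Hilbert space coordinates for the cut distance

Recording the labelled graphon for all seeds at once gives a deterministic complete invariant.

**Theorem 3 (Bi-Hölder embedding).** *There is a map $J$ from graphons to a separable Hilbert space such that, for all $W,W'$,*
$$\tfrac14\,\delta_\square(W,W')^2\le\|J(W)-J(W')\|\le C\,\delta_\square(W,W')^{1/54}.$$

**Proof.** Consider two labelled graphons at cut-norm distance $\epsilon$, with shifts $T,T'$. Put $N=\big\|T|T|-T'|T'|\big\|_{\rm HS}$. We have
$$\big(\sigma|\sigma|-\sigma'|\sigma'|\big)^2\le2(\sigma^2+\sigma'^2)(\sigma-\sigma')^2,$$
so Lemma 1 gives $N^2\le8\epsilon$.

For the converse, let $a_t(\sigma)={\rm sgn}(\sigma)(|\sigma|-t)_+$. Then $|a_t(\sigma)-\sigma|\le t$, and $a_t$ is a $(2t)^{-1}$-Lipschitz function of $\sigma|\sigma|$. By (3), $\|T-T'\|\le2t+N/(2t)$. Optimizing over $t$ gives
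$$\epsilon\le\|T-T'\|\le2\sqrt N\le2(8\epsilon)^{1/4}.\tag{7}$$

Let $J(W)$ be the function $\omega\mapsto T_{\bar W}|T_{\bar W}|$, viewed in $L^2(\Omega;{\rm HS})$. For almost every seed, (7) gives $N\ge\delta_\square(W,W')^2/4$. By (1), $\mathbb EN^2\le C\delta_\square(W,W')^{1/27}$. ∎

### 5.2. Necessity of the seed and of a Hölder loss

**Proposition 1.**

*(a) No deterministic choice of labellings makes $W\mapsto W^{\phi_W}$ continuous from $\delta_\square$ to the cut norm.*

*(b) No seeded rule on graphon signals satisfies (1) with exponent $7/8$ in place of $1/27$.*

The proof is in Appendix E. Part (a) uses only two-block models, and part (b) uses graphons whose nonzero eigenvalues are simple.

## 6. Conclusions

A shared seed suffices for unaligned networks to agree on node labels and on a Fourier basis, with an error polynomial in their cut distance. No eigenvalue gap or regularity of the graphon is needed.

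The results have limits. The transform does not expand the component of a signal in the kernel of the shift. For graphs of different sizes, the labels are measurable cells rather than consecutive intervals. The best exponent in Theorem 1(a) lies between $1/27$ and $7/8$, and we do not determine it. Finally, the rule is not claimed to be computationally efficient.

## Appendix A. Proof of Lemma 1

Write $T=T_W$ and $T'=T_{W'}$. Identity (3) follows from
$$\langle\varphi_i,(a(T)-a(T'))\varphi_j'\rangle=(a(\sigma_i)-a(\sigma_j'))\,o_{ij}.$$
With $E=T-T'$, the same computation shows that the left side of (2) equals $\|ET\|_{\rm HS}^2+\|ET'\|_{\rm HS}^2$.

Now $\|ET\|_{\rm HS}^2=\int\|E\,W(\cdot,y)\|_2^2\,dy$. The function $E\,W(\cdot,y)$ is bounded by $1$. Since $W(\cdot,y)$ is an average of indicator functions, the positive and negative parts of $E\,W(\cdot,y)$ each have integral at most $\|W-W'\|_\square$. Hence $\|ET\|_{\rm HS}^2\le2\|W-W'\|_\square$. The same bound holds for $ET'$. ∎

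## Appendix B. Proof of Lemma 2

**(a)** Identify $[0,1]$, as a measure space, with the space of one uniform variable and independent unit exponentials $E_w$, one for each finite word $w$. Starting from the empty word, choose at step $j$ the one-letter extension $w$ that minimizes $E_w/p_j(w)$. The word of length $j$ has law $p_j$, so the infinite word has the law of $q$. Use the uniform variable to draw $Y$ from the conditional law on $\mathcal X$ given this word.

If there is a parameter, take the regular conditional law given both the parameter and the word. A probability kernel into a standard Borel space can be realized as a jointly measurable function of a uniform variable, which gives the measurability claim.

Two races with probability vectors $a,b$ and the same clocks both select $i$, where $a_ib_i>0$, with probability
$$\Big(\sum_j\max\{a_j/a_i,\,b_j/b_i\}\Big)^{-1}\ge\frac{\min\{a_i,b_i\}}{\sum_j\max\{a_j,b_j\}}.$$
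Summing over $i$ shows that they disagree with probability at most $\|a-b\|_1$. The first disagreement between two codes therefore occurs at step $j$ with probability at most
$$\sum_w\min\{p_{j-1}(w),p'_{j-1}(w)\}\,\big\|p_j(\cdot\mid w)-p_j'(\cdot\mid w)\big\|_1\le\|p_j-p'_j\|_1+\|p_{j-1}-p'_{j-1}\|_1 .$$
For $j\le\ell$, this is at most $4\,{\rm TV}(p_\ell,p'_\ell)$. Sum over $j$.

**(b)** Let $n_w$ be the number of nodes whose code begins with $w$, and create tokens $(w,1),\dots,(w,n_w)$. The tokens of the empty word are the $n$ positions. The seed $\omega_0$ attaches an independent unit exponential clock to each pair of possible tokens.

For each $w$, match its tokens to those of its one-letter extensions greedily: when the clock of such a pair rings, match the pair if both tokens are still free. Following the matches from a position produces an infinite word. The $n$ words so obtained have the same prefix counts as the node codes, and hence form the same multiset. Let $Y$ be the first compatible permutation in a fixed enumeration. This choice is measurable.

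Run the matchings at $w$ for two codes in parallel. Let $D_w$ be the total size of the symmetric differences of their parent token sets and of their child token sets. The symmetric difference of the free tokens never grows. Indeed, a match made in only one run removes at least one token from it and adds at most one.

While the first run has $i$ free tokens on each side, its $i^2$ available pairs ring at equal rates. At most a fraction $D_w/i$ of them is unavailable in the second run. The expected number of matches made only in the first run is thus at most
$$\sum_{i\le n_w}\min\{1,D_w/i\}\le n_w\,\Lambda(D_w/n_w).$$
Put $\gamma={\rm TV}(p_\ell,p'_\ell)$. At each of the first $\ell$ steps, $\sum_wD_w\le4n\gamma$. By concavity, that step has at most $n\Lambda(4\gamma)\le4n\Lambda(\gamma)$ such matches in expectation.

A position with $\kappa_\ell\ne\kappa'_\ell$ must use one of these matches, and each match is used by exactly one position. Summing over the steps proves the bound. ∎

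## Appendix C. Proof of Lemma 3

For $\theta$ uniform on $[0,1]$,
$$\mathbb E\lfloor a+\theta\rfloor=a,\qquad |\lfloor a+\theta\rfloor-a|\le1,\qquad \mathbb P(\lfloor a+\theta\rfloor\ne\lfloor b+\theta\rfloor)\le|a-b|.\tag{8}$$
The functions $\sigma f(\sigma)$ and $cf(\sigma)$ vanish on $[-c,c]$ and have modulus at most $|\sigma|$. They are Lipschitz with constants $3$ and $1$ respectively. In particular $\mathbb E\|g_i\|_2^2$ and $\mathbb E\|h_i\|_2^2$ are at most $1$, and by Gaussianity the fourth moments are at most $3$.

**(i)** For letters $w=(a_0,(a_i,b_i)_i)$ and $w'=(a_0',(a_i',b_i')_i)$, put
$$r_\ell(w)=ca_0,\qquad R_\ell(w,w')=\frac1{cm}\sum_{i=1}^ma_ib_i'.$$
The bound for $X$ follows from (8). Also by (8), the random kernel $R_\ell(q_\ell(x),q_\ell(y))$ has mean equal to the kernel of $Tf(T)^2$, and $\|T-Tf(T)^2\|\le2c$. Its variance in $L^2([0,1]^2)$ is at most
$$\frac1{c^2m}\,\mathbb E\big[(\|g_1\|_2+1)^2(\|h_1\|_2+1)^2\big]\le32c^2 .$$
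The expected cut-norm error is therefore at most $2c+\sqrt{32}\,c\le8c$.

**(ii)** Choose labellings with $d(S^\phi,S'^{\phi'})<c^{26}$. Pulling back the eigenfunctions and the signal changes no histogram, so we may assume $d(S,S')<c^{26}$.

Use the same uniform variables for both frames. For each level and each $i$, take the Gaussian variables of the two frames to be the coordinates of one white noise in the two eigensystems. At level $j\le\ell$, Lemma 1 gives
$$\mathbb E\|g_i-g_i'\|_2\le6\cdot2^jc^{13},\qquad \mathbb E\|h_i-h_i'\|_2\le2\cdot2^jc^{13}.$$
By (8),
$$\mathbb E\,|\{q_j\ne q_j'\}|\le8\cdot2^{5j}c^{13}+2^jc^{26}.$$
Summing over $j\le\ell$ gives $Cc^8$, which bounds the mean total variation distance.

**(iii)** At most $c^{-2}$ eigenvalues have modulus greater than $c$, so $q_{\le\ell}$ depends on at most $Cc^{-6}$ scalar variables. Round each to the nearest point of $\rho\mathbb Z\cap[-1/\rho,1/\rho]$, where $\rho=c^8$, and set all other variables to zero. The logarithm of the number of outcomes is at most $C\ell c^{-6}$.

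Each rounded variable has mean square error at most $C\rho^2$. So each signal $g_i$ or $h_i$ changes by at most $C\rho/c$ in expected $L^2$ norm.

The entry $\lfloor g_i(x)+\theta_i\rfloor$ can change only if $g_i(x)+\theta_i$ is within $|g_i(x)-\tilde g_i(x)|+\rho$ of an integer. Given the Gaussians, the probability of this is at most twice that distance. The other entries are treated in the same way. There are at most $Cc^{-4}$ entries, so
$$\mathbb E\,|\{q_{\le\ell}\ne\tilde q_{\le\ell}\}|\le Cc^{-5}\rho=Cc^3.\qquad∎$$

## Appendix D. Proof of Lemma 4

Every band in $\mathcal B_c$ lies in $\{|\sigma|\ge c/3\}$, so the total rank of these bands is at most $K=9c^{-2}$. Put
$$\Delta=\sum_{B\in\mathcal B_c}\|P_B-P_B'\|_{\rm HS}^2.$$

*Projections.* Let $r$ be the minimum of $c/9$ and the distances from the eigenvalues $\sigma_i$ of $T$ with $|\sigma_i|\ge c/9$ to the band endpoints. There are at most $81c^{-2}$ such eigenvalues, and $\tau$ is uniform. Hence $\mathbb P(r\le t)\le Ct/(\eta c^3)$ for all $t>0$, and
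$$\mathbb E\,r^{-1/2}\le C\eta^{-1/2}c^{-3/2}.\tag{9}$$

Expand $\Delta$ using (3). A pair $(\sigma_i,\sigma_j')$ contributes at most $2o_{ij}^2$, and it contributes only if some band of $\mathcal B_c$ contains exactly one of the two numbers. In that case $\sigma_i^2+\sigma_j'^2\ge c^2/9$. Moreover $|\sigma_i-\sigma_j'|\ge r$: either $|\sigma_i|\ge c/9$ and an endpoint separates them, or $|\sigma_i|<c/9$ and $|\sigma_j'|\ge c/3$. By (2),
$$\Delta\le72\,\epsilon/(cr)^2.\tag{10}$$

*Bases.* Condition on $\tau$ and suppose $\Delta<1$. Then $k_B=k'_B$ for all $B\in\mathcal B_c$, because $\|P_B-P'_B\|^2_{\rm HS}\ge|k_B-k_B'|$. We may assume these ranks are not all zero. Let $s$ be the least singular value among the nonempty $Z_B$, $B\in\mathcal B_c$.

In one band, write $Z=UH$ with $H\succeq sI$. Then
$${\rm tr}\,(U-U')^*Z=\tfrac12{\rm tr}\,(U-U')^*(U-U')H\ge\tfrac s2\|U-U'\|_{\rm HS}^2.$$
Similarly ${\rm tr}\,(U'-U)^*Z'\ge0$. Adding the two gives the standard bound $\|U-U'\|_{\rm HS}\le2\|Z-Z'\|_{\rm HS}/s$. Therefore $\mathcal E_c\le2V/s$, where
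$$V^2=\sum_{B\in\mathcal B_c}\|Z_B-Z_B'\|^2_{\rm HS},\qquad \mathbb EV^2\le K\Delta.$$

In an orthonormal basis of its range, $Z_B$ is a square standard Gaussian matrix. The least singular value of such a $k\times k$ matrix is at most $t$ with probability at most $2.35\,t\sqrt k$ [22]. Thus $\mathbb P(s\le t)\le3Kt$, and $\mathbb E\,s^{-2/3}\le CK^{2/3}$. Using $\min\{1,y\}\le\sqrt y$ and Hölder's inequality,
$$\mathbb E\big[\min\{1,\mathcal E_c\}\mid\tau\big]\le\sqrt2\,(\mathbb EV^2)^{1/4}(\mathbb E\,s^{-2/3})^{3/4}\le CK^{3/4}\Delta^{1/4}.$$
The final bound also holds trivially when $\Delta\ge1$. Insert (10) and average over $\tau$ using (9). ∎

## Appendix E. Proof of Proposition 1

**(a)** For $v\in\mathbb R^2$ with $|v|\le1/4$, let $W_v$ have two blocks of measures $\frac12\pm v_1$, with values $\frac12\pm v_2$ on the respective blocks and $0$ between them. Suppose a continuous rule exists. Since $\delta_\square(W_v,W_{-v})=0$, we have $\bar W_v=\bar W_{-v}$.

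Differences of these kernels have rank at most four, so (7) shows that $v\mapsto\bar W_v$ is continuous in $L^2$. Their nonzero values are at least $1/4$, so the indicators of their supports are also continuous in $L^2$. These indicators equal $(1+\chi_v\otimes\chi_v)/2$, where $\chi_v$ is the $\pm1$-valued function distinguishing the blocks, defined up to sign.

For small $v$, fix the sign by requiring $\langle\chi_v,\chi_0\rangle>0$. Then $\chi_v$ is continuous and even in $v$. Let $\pi(v)$ record the measure of the block $\{\chi_v=1\}$ and the value of $\bar W_v$ on it, each minus $\frac12$. The map $\pi$ is continuous and even, and $\pi(v)\in\{v,-v\}$. On a small circle, connectedness forces $\pi=\pm{\rm id}$, which is not even.

**(b)** Suppose such a rule exists. Identify $\mathcal Q=\{\pm1\}^k$ with $2^k$ equal intervals, and let
$$W(x,y)=\tfrac12+\sum_{i=1}^k\frac{k+i}{4k^2}\,x_iy_i .$$
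The coordinate functions are eigenfunctions. Their eigenvalues exceed $1/(4k)$, and each is at least $1/(4k^2)$ from the rest of the spectrum.

View two labellings $\phi,\phi_0$ as maps into $\mathcal Q$, and let $\epsilon=\|W^\phi-W^{\phi_0}\|_\square$. By (2), their coordinates satisfy
$$\sum_i\big(1-\langle\phi_i,\phi_{0,i}\rangle^2\big)\le Ck^6\epsilon.$$
Hence, for some $z\in\mathcal Q$ acting by coordinatewise multiplication,
$$|\{\phi\ne z\phi_0\}|\le Ck^6\epsilon.\tag{11}$$

Let $t=k^{-6.9}$. For $\xi:\mathcal Q\to\{\pm1\}$, write $\xi_z(x)=\xi(zx)$, and let $tY_\xi$ be the labelled signal that the rule assigns to $(W,t\xi)$. Let $\phi_0$ be the labelling of $(W,0)$. The signals $(W,t\xi)$ and $(W,t\xi_z)$ are at distance zero, so almost surely $Y_{\xi_z}=Y_\xi$ for all $\xi,z$.

Take $\xi$ uniformly at random, and obtain $\xi'$ by flipping each value independently with probability $1/k$. Call $\xi$ *generic* if $\|\xi-\xi_z\|_1\ge0.9$ for every nonidentity $z$. As $k\to\infty$, the following hold with probability $1-o(1)$.

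1. Both $\xi$ and $\xi'$ are generic, and $\|\xi-\xi'\|_1\le0.1$. This follows from Hoeffding's inequality.
2. $\|Y_\xi-Y_{\xi'}\|_1\le0.1$, since its mean is at most $C(t/k)^{7/8}/t\to0$.
3. For some $z,z'$, the functions $Y_\xi$ and $Y_{\xi'}$ are within $0.1$ in $L^1$ of $\xi_z\circ\phi_0$ and $\xi'_{z'}\circ\phi_0$ respectively. This follows from (11), since $k^6t^{7/8}\to0$.

Fix a seed for which the invariance of $Y_\xi$ holds and these events still have probability $1-o(1)$. Let $A$ be the set of generic $\xi$ with $\|Y_\xi-\xi\circ\phi_0\|_1\le0.1$. A generic orbit has $2^k$ elements, of which at most one lies in $A$. So $\mathbb P(A)\le2^{-k}$.

On the three events, $\xi_z$ and $\xi'_{z'}$ belong to $A$. Also $\|\xi_z-\xi_{z'}\|_1\le0.4$, which forces $z=z'$.

The small-set expansion theorem [23, §9.5] states that $\rho$-correlated uniform sign vectors both lie in $A$ with probability at most $\mathbb P(A)^{2/(1+\rho)}$. Here $\rho=1-2/k$. A union bound over $z$ gives
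$$1-o(1)\le2^k\,\mathbb P(A)^{2/(1+\rho)}\le2^{-k/(k-1)}\le\tfrac12,$$
a contradiction. ∎
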